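# Multivariate Newton Nodes and Optimal Lebesgue Constants in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Polynomial interpolation of total degree $n$ in $m$ variables uses $N=\binom{m+n}{n}$ nodes. Hecht, Hoffmann, Cheeseman and Sbalzarini proposed *multidimensional Newton nodes*, which are affine images of triangular parts of tensor grids, and applied them with $m\gg n$. We ask how small the Lebesgue constant on $[-1,1]^m$ can be in this regime. For $1\le n\le m$ we find the answer up to a factor $C^n$, where $C$ is absolute. This factor is $N^{o(1)}$ when $n=o(m)$. For Newton nodes without the affine map, the optimal order is $N$. With the affine map it is $(m/\sqrt{m+n^2})^n$. For arbitrary nodes it is $\sqrt N$, as for the best linear projection, and one explicit nested sequence attains this order in all degrees. Thus, Newton nodes can be of optimal order for fixed $n$, but have twice the optimal exponent when $\sqrt m\le n=o(m)$. The construction extends to the unit ball of $\ell_p^m$, $1\le p\le\infty$, where the optimal order is $N^{\min\{1/2,\,1-1/p\}}$, again up to $C^n$.

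## 1 Introduction

Let $\Pi_{m,n}$ be the space of real polynomials in $m$ variables of total degree at most $n$. Its dimension is $N=N(m,n)=\binom{m+n}{n}$. A set $P\subseteq\mathbb R^m$ is *unisolvent of degree $n$* if every $f:P\to\mathbb R$ has exactly one interpolant $S_Pf\in\Pi_{m,n}$. In terms of the Lagrange polynomials $\ell_z$, $z\in P$, the *Lebesgue function* and the *Lebesgue constant* on a compact set $D\supseteq P$ are
$$\lambda_P(x)=\sum_{z\in P}|\ell_z(x)|,\qquad \Lambda(P,D)=\max_{x\in D}\lambda_P(x).$$
The Lebesgue constant is the operator norm of $S_P$ on $C^0(D)$. It measures how strongly interpolation amplifies errors in the data.

**Problem 1.** Given $m,n\ge1$ and $\Omega=[-1,1]^m$, choose unisolvent nodes $P\subseteq\Omega$ of degree $n$ for which $\Lambda(P,\Omega)$ is small.

Hecht, Hoffmann, Cheeseman and Sbalzarini [10] give a divided difference scheme that computes $S_Pf$ in $\mathcal O(N^2)$ steps for the following nodes. We use the multi-index form of their definition, as in [11], and let $0\in\mathbb N$.

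**Definition 1 (Newton nodes).** For $1\le i\le m$ let $a_{i,0},\dots,a_{i,n}$ be distinct real numbers, called the *generating nodes*. Let $\tau$ be an invertible affine map of $\mathbb R^m$. The points
$$\tau(a_{1,\alpha_1},\dots,a_{m,\alpha_m}),\qquad \alpha\in\mathbb N^m,\ |\alpha|\le n,$$
are *multidimensional Newton nodes*. They are *canonical* if $\tau=\mathrm{id}$.

The experiments in [10] reach $m=100$ with $n=3$. The approximation theory there concerns fixed $m$ and growing $n$, and treats $\tau$ as a change of coordinates. However, a general $\tau$ does not preserve the cube, so it can affect the Lebesgue constant. This suggests the following question.

**Question 1.** Let the dimension $m$ be large compared with the degree $n$.

1. How small can $\Lambda(P,\Omega)$ be for canonical Newton nodes $P\subseteq\Omega$?
2. How much can be gained by choosing $\tau$?
3. Can other unisolvent nodes do better, and what is the optimum?

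For $n=1$ the optimum has order $\sqrt m$, and it is reached by simplices built from Hadamard matrices; see Nevskii [14, 15] and Bos [3]. For $n\ge2$, Fekete points give $\Lambda(P,\Omega)\le N$, and we know of no earlier bound of smaller order on the cube as $m\to\infty$. Numerically optimized nodes in moderate dimensions are reported in [9]. For canonical Newton nodes generated by $\Re$-Leja sequences, Cohen and Chkifa [5] obtain $\mathcal O(N^3)$. Hofmann and Hecht [12] recently lowered this exponent in each fixed dimension, to a value above $2$. Both results cover arbitrary downward closed index sets.

More is known if the interpolation requirement is dropped. By the Kadets–Snobar theorem, every $N$-dimensional space of continuous functions is the range of a projection of norm at most $\sqrt N$. Norm $\mathcal O(\sqrt N)$ can be achieved from $2N$ function values [13]. Defant, Galicer, Mansilla, Mastyło and Muro [6] show that $\sqrt N$ is the correct order, up to $C^n$, for projections onto polynomials on the Boolean cube. They treat complex $\ell_p$-balls in [7]. Such results do not yield good sets of exactly $N$ nodes. Indeed, it follows from [18] that there are $N$-dimensional spaces in which every interpolation operator has norm at least $N^{5/9-o(1)}$.

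### 1.1 Statement of Contribution

We answer Question 1 for $1\le n\le m$, up to factors $C^n$ with $C$ absolute.

* **R1)** For canonical Newton nodes the optimal order is $N$.
* **R2)** For fixed $n$, a suitable $\tau$ lowers this to $\sqrt N$. The gain shrinks as $n$ grows. For $n\ge\sqrt m$, no affine map gains more than $C^n$.
* **R3)** For arbitrary unisolvent nodes the optimal order is $\sqrt N$. It is attained by explicit nested nodes, so that raising the degree reuses all function values.

We prove R3) as a special case of a result for all $\ell_p$-balls. The main new tool is a method for turning non-nested node sets into nested ones at a cost $C^n$ that does not depend on the dimension.

### 1.2 Paper Outline

Section 2 states the main results. Sections 3 and 4 collect univariate and multivariate estimates. Section 5 treats Newton nodes, and Section 6 constructs the optimal nested nodes. Section 7 evaluates our bounds for cubic interpolation. Section 8 lists applications, and Section 9 concludes.

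## 2 Main Results

Let $\Lambda^{\rm can}_{m,n}\ge\Lambda^{\rm New}_{m,n}\ge\Lambda^{\rm opt}_{m,n}$ denote the infima of $\Lambda(P,\Omega)$ over all canonical Newton nodes, all Newton nodes, and all unisolvent nodes $P\subseteq\Omega$ of degree $n$, respectively. We often use the elementary bounds
$$\Big(\frac mn\Big)^n\le\binom mn\le N\le\Big(\frac{2em}{n}\Big)^n,\qquad 1\le n\le m.\tag{1}$$

**Theorem 1 (Main Result I).** *For $1\le n\le m$,*
$$6^{-n}N\le\Lambda^{\rm can}_{m,n}\le45^nN.$$
*For fixed $n$ and $m\to\infty$, we have $\Lambda^{\rm can}_{m,n}=(2^n+o(1))N$.*

**Theorem 2 (Main Result II).** *For $1\le n\le m$,*
$$\Big(\frac{m}{8\sqrt{m+n^2}}\Big)^n\le\Lambda^{\rm New}_{m,n}\le\Big(\frac{350\,m}{\sqrt{m+n^2}}\Big)^n.$$

We call $X_0\subseteq X_1\subseteq\cdots$ a *nested sequence* if each $X_j$ is unisolvent of degree $j$. For $1\le p\le\infty$, let $B_p^m$ be the closed unit ball of $(\mathbb R^m,\|\cdot\|_p)$, so that $\Omega=B_\infty^m$. Throughout, we write
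$$q=1/p\in[0,1],\qquad \kappa=\min\{1/2,\,1-q\}.$$

**Theorem 3 (Main Result III).** *There is an absolute constant $C$ such that the following holds for all $m\ge2$ and $1\le p\le\infty$.*

*i) There is an explicit nested sequence $P_0\subseteq P_1\subseteq\dots\subseteq B_p^m$ with*
$$\Lambda(P_n,B_p^m)\le C^n\,N(m,n)^\kappa\qquad\text{for all }n\ge1.$$

*ii) For $n\ge1$, every bounded linear projection of $C^0(B_p^m)$ onto $\Pi_{m,n}$ has norm at least $5^{-n}N(m,n)^\kappa$.*

Part ii) is of the type known from [6, 7], and we include a short proof for completeness. Theorem 3 is informative when $m/n$ is large. By (1), $\log N=n\log(m/n)+\mathcal O(n)$ for $n\le m$. The three theorems therefore give the following exact exponents.

**Corollary 1.** *Let $m\to\infty$ and $\log n/\log m\to\theta\in[0,1)$. Then*
$$\frac{\log\Lambda^{\rm can}_{m,n}}{\log N}\to1,\qquad\frac{\log\Lambda^{\rm New}_{m,n}}{\log N}\to\min\Big\{1,\frac1{2(1-\theta)}\Big\},\qquad\frac{\log\Lambda^{\rm opt}_{m,n}}{\log N}\to\frac12 .$$
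*The first and third limits hold whenever $1\le n=o(m)$. The second limit equals $1$ whenever $\sqrt m\le n=o(m)$.*

## 3 Nested Nodes in Dimension 1

We need a sequence in which every run of consecutive terms is well separated. The classical sequence $\sigma_l=l\sqrt2-\lfloor l\sqrt2\rfloor\in[0,1)$, $l\in\mathbb N$, has this property.

**Lemma 1.** *If $J\subseteq\mathbb N$ consists of $r+1$ consecutive integers and $i\in J$, then*
$$\prod_{l\in J\setminus\{i\}}|\sigma_i-\sigma_l|\ge22^{-r}.$$
*In particular, $\{\sigma_0,\dots,\sigma_j\}$ has Lebesgue constant at most $44^j$ on $[0,1]$.*

*Proof.* We may assume $r\ge1$. If $k\ge1$ and $a$ is the integer nearest to $k\sqrt2$, then
$$|k\sqrt2-a|=\frac{|2k^2-a^2|}{k\sqrt2+a}\ge\frac1{4k}.$$
Hence the points $\sigma_l$, $l\in J$, are at least $1/(4r)$ apart. The $s$-th nearest neighbor of $\sigma_i$ among them is thus at distance at least $s/(8r)$. The product is at least $r!/(8r)^r\ge(8e)^{-r}\ge22^{-r}$. Lagrange's formula then bounds the Lebesgue constant by $(j+1)22^j\le44^j$. ∎

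## 4 Multivariate Lebesgue Functions

For an invertible affine map $\tau$ we have $\lambda_{\tau(P)}=\lambda_P\circ\tau^{-1}$. We use this without further mention. In dimension $0$, the single point is unisolvent of every degree.

### 4.1 Principal Lattices

Bos [2] proved that the equispaced lattice of degree $i$ has Lebesgue constant at most $\binom{2i-1}{i}$ on its simplex, in every dimension. We need a version that also holds outside the simplex.

**Lemma 2.** *Let $i\ge1$, $h>0$ and $Y=\{h\beta:\beta\in\mathbb N^d,\ |\beta|\le i\}$. Then $Y$ is unisolvent of degree $i$. For $y\in\mathbb R^d$, put $u_l=y_l/h$ for $1\le l\le d$, $u_0=i-\sum_{l\ge1}u_l$, and $U=\sum_{l=0}^d|u_l|$. Then*
$$\lambda_Y(y)\le\binom{U+i-1}{i}\le\Big(2e\Big(1+\frac{\|y\|_1}{ih}\Big)\Big)^i.$$

*Proof.* Put $\beta_0=i-|\beta|$. The polynomial $\prod_{l=0}^d\binom{u_l}{\beta_l}$ has degree at most $i$. It equals $1$ at $h\beta$ and $0$ at the other nodes. Since $\#Y=N(d,i)$, this proves unisolvence.

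The number $|\binom uk|$ is at most the coefficient of $s^k$ in $(1-s)^{-|u|}$. Hence $\lambda_Y(y)$ is at most the coefficient of $s^i$ in $(1-s)^{-U}$, which is the first bound. The second follows from $\binom{U+i-1}i\le(e(U+i)/i)^i$ and $U\le i+2\|y\|_1/h$. ∎

### 4.2 Products of Nested Sequences

The next construction is Calvi's intertwining [4]. The estimate is the usual one for hierarchical interpolation; compare [5]. With one-dimensional factors, the construction gives the canonical Newton nodes.

**Lemma 3.** *For $1\le\nu\le b$, let $(X^\nu_j)_j$ be a nested sequence in $\mathbb R^{d_\nu}$, with interpolation operators $S^\nu_j$ and Lebesgue functions $\lambda^\nu_j$. Put $S^\nu_{-1}=0$, $\lambda^\nu_{-1}=0$ and $\Delta_j^\nu=S_j^\nu-S_{j-1}^\nu$. Then*
$$Z_n=\bigcup_{\alpha\in\mathbb N^b,\ |\alpha|\le n}X^1_{\alpha_1}\times\dots\times X^b_{\alpha_b}$$
*is a nested sequence, and $S_{Z_n}=\sum_{|\alpha|\le n}\Delta^1_{\alpha_1}\otimes\dots\otimes\Delta^b_{\alpha_b}$. Consequently,*
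$$\lambda_{Z_n}(z_1,\dots,z_b)\le\sum_{|\alpha|\le n}\ \prod_{\nu=1}^b\big(\lambda^\nu_{\alpha_\nu}(z_\nu)+\lambda^\nu_{\alpha_\nu-1}(z_\nu)\big).\tag{2}$$
*The factors with $\alpha_\nu=0$ equal $1$.*

*Proof.* Say that $z\in X^\nu_j\setminus X^\nu_{j-1}$ has level $j$, where $X^\nu_{-1}=\emptyset$. Let $\phi_z$ be its Lagrange polynomial in $X^\nu_j$. By triangularity, the $\phi_z$ of level at most $j$ form a basis of $\Pi_{d_\nu,j}$. Moreover, $\Delta^\nu_k\phi_z$ equals $\phi_z$ if $z$ has level $k$, and $0$ otherwise.

The products $\phi_{z_1}\otimes\dots\otimes\phi_{z_b}$ whose levels sum to at most $n$ are indexed by $Z_n$. They form a basis of $\Pi_{d,n}$, where $d=\sum_\nu d_\nu$. The stated operator reproduces this basis, maps into $\Pi_{d,n}$, and uses only values on $Z_n$. So $Z_n$ is unisolvent, and the operator is $S_{Z_n}$. The triangle inequality gives (2). ∎

### 4.3 Hadamard Coordinates

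The Sylvester matrices are $H_1=(1)$ and $H_{2D}=\begin{pmatrix}H_D&H_D\\H_D&-H_D\end{pmatrix}$. They satisfy $H_D^{\mathsf T}H_D=DI_D$. For $d\ge1$, write $d=D_1+\dots+D_r$ with powers of two $D_1>\dots>D_r\ge1$, and define
$$V_d=\begin{cases}I_d,&1\le p\le2,\\ \operatorname{diag}\big(D_1^{-q}H_{D_1},\dots,D_r^{-q}H_{D_r}\big),&2<p\le\infty.\end{cases}$$

**Lemma 4.** *Let $x\in\mathbb R^d$.*

*i) $\|x\|_p\le\|V_d^{-1}x\|_1\le4d^\kappa\|x\|_p$.*

*ii) Let $D$ be a power of two with $D<d\le2D$, and write $x=(x',x'')\in\mathbb R^D\times\mathbb R^{d-D}$. Then*
$$\big\|\big(\|V_D^{-1}x'\|_1,\ \|V_{d-D}^{-1}x''\|_1\big)\big\|_p\le\|V_d^{-1}x\|_1.$$

*Proof.* i) The columns of $V_d$ have $\ell_p$-norm $1$, which gives the first inequality. For $p\le2$, the second is Hölder's inequality. For $p>2$, a power of two $D$, and $w\in\mathbb R^D$,
$$\|D^qH_D^{-1}w\|_1\le D^{q+1/2}\|H_D^{-1}w\|_2=D^q\|w\|_2\le D^{1/2}\|w\|_p.$$
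It remains to sum over the diagonal blocks, using $\sum_sD_s^{1/2}\le(2+\sqrt2)D_1^{1/2}\le4\sqrt d$.

ii) The left side is a norm in $x$, so it suffices to check that it equals $1$ on each column of $V_d$. If $p\le2$ or $d<2D$, this follows from $V_d=\operatorname{diag}(V_D,V_{d-D})$. Otherwise, each column is $2^{-q}(v,\pm v)$ with $v$ a column of $V_D$, and $\|(2^{-q},2^{-q})\|_p=1$. ∎

## 5 Newton Nodes

### 5.1 Canonical Nodes

**Proposition 1.** *For $1\le n<m$, all canonical Newton nodes $P\subseteq\Omega$ satisfy*
$$\Lambda(P,\Omega)\ge\sum_{j=0}^n\binom mj\binom{m-j-1}{n-j}.\tag{3}$$

*Proof.* We evaluate the operator of Lemma 3 at $x^*=(a_{1,1},\dots,a_{m,1})\in\Omega$. In the $i$-th variable,
$$\Delta_0g(a_{i,1})=g(a_{i,0}),\qquad\Delta_1g(a_{i,1})=g(a_{i,1})-g(a_{i,0}),\qquad\Delta_jg(a_{i,1})=0\quad(j\ge2).$$
For $J\subseteq\{1,\dots,m\}$, let $z_J$ be the node whose multi-index is the indicator of $J$. Then
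$$S_Pf(x^*)=\sum_{|I|\le n}\ \sum_{J\subseteq I}(-1)^{|I\setminus J|}f(z_J).$$
For $|J|=j\le n$, the coefficient of $f(z_J)$ is
$$\sum_{k=0}^{n-j}(-1)^k\binom{m-j}k=(-1)^{n-j}\binom{m-j-1}{n-j}.$$
So the right side of (3) equals $\lambda_P(x^*)$. ∎

*Proof of Theorem 1.* The term $j=n$ in (3) gives $\Lambda^{\rm can}_{m,n}\ge\binom mn$, which also holds trivially for $n=m$. By (1), this is at least $6^{-n}N$.

For the upper bound, take $a_{i,k}=2\sigma_k-1$. By Lemma 1, a factor of index $j\ge1$ in (2) is at most $44^j+44^{j-1}\le45^j$ on $[-1,1]$. There are $N$ terms, so $\Lambda(P,\Omega)\le45^nN$.

Now fix $n$. The right side of (3) is $(2^n+o(1))m^n/n!=(2^n+o(1))N$. Conversely, use the same generating nodes $-1,1,a_2,\dots,a_n\in[-1,1]$ in all variables and for all $m$. The factors of index $1$ in (2) then equal $2$. The terms with $\alpha\in\{0,1\}^m$ and $|\alpha|=n$ contribute $2^n\binom mn$. There are $\mathcal O(m^{n-1})$ other terms, each bounded independently of $m$. ∎

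### 5.2 Affine Transformations

For $n=1$, Nevskii [15] derives a lower bound by comparing volumes and using Hadamard's determinant inequality. We also use that inequality. The additional observation is that all sums of up to $n$ edge vectors of the grid must fit into the cube, which constrains the rows of $\tau$.

*Proof of Theorem 2.* **Lower bound.** Let $P\subseteq\Omega$ be Newton nodes. By absorbing a diagonal affine map into $\tau$, we may assume $a_{i,0}=0$ and $a_{i,1}=1$ for all $i$. Write $\tau(y)=x_0+Vy$, and let $v_1,\dots,v_m$ be the columns of $V$. Then
$$z_I=x_0+\sum_{i\in I}v_i\in P\subseteq\Omega\qquad\text{whenever }|I|\le n.$$

Let $(c_1,\dots,c_m)$ be a row of $V$, and let $I$ index $n$ entries of largest modulus. Split $I$ into $I^+$ and $I^-$ according to sign. Then $\sum_{i\in I}|c_i|$ is a coordinate of $z_{I^+}-z_{I^-}$, so it is at most $2$. Every entry outside $I$ therefore has modulus at most $2/n$. Hence
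$$\sum_ic_i^2\le4+\frac{4m}{n^2}=:\rho^2.$$
Let $w_1,\dots,w_m$ be the rows of $V^{-1}$. Applying Hadamard's inequality to $V^{-1}$ and to $V$ gives
$$\prod_{i=1}^m\|w_i\|_2\ge|\det V|^{-1}\ge\rho^{-m}.\tag{4}$$

Put $y_i(x)=\langle w_i,x-x_0\rangle$. For $|I|=n$, the Lagrange polynomial of $z_I$ is $\prod_{i\in I}y_i$, because every other node has $\alpha_i=0$ for some $i\in I$. The arithmetic–geometric mean inequality yields
$$\lambda_P(x)\ge\sum_{|I|=n}\prod_{i\in I}|y_i(x)|\ge\binom mn\Big(\prod_{i=1}^m|y_i(x)|\Big)^{n/m}.\tag{5}$$

Let $x$ be uniformly distributed in $\Omega$. Ball's theorem [1] states that every hyperplane section of a cube of side $1$ has $(m-1)$-dimensional volume at most $\sqrt2$. So $y_i(x)/\|w_i\|_2$ has density at most $1/\sqrt2$. Its modulus thus stochastically dominates a uniform variable on $[0,1/\sqrt2]$, and
$$\mathbb E\log|y_i(x)|\ge\log\|w_i\|_2-\log(\sqrt2\,e).$$
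Summing over $i$ and using (4), we find $x\in\Omega$ with $\prod_i|y_i(x)|\ge(\sqrt2\,e\rho)^{-m}$. Now (5) and (1) give
$$\Lambda(P,\Omega)\ge\Big(\frac{m}{\sqrt2\,e\,n\rho}\Big)^n=\Big(\frac{m}{2\sqrt2\,e\sqrt{m+n^2}}\Big)^n,$$
and $2\sqrt2\,e<8$.

**Upper bound.** Take $V_m$ for $p=\infty$, and let $P=\{V_m\alpha/n:|\alpha|\le n\}$. These are Newton nodes. By Lemma 4 i), they lie in $\Omega$, and $\|V_m^{-1}x\|_1\le4\sqrt m$ on $\Omega$. Lemma 2 gives
$$\Lambda(P,\Omega)\le\big(2e(1+4\sqrt m)\big)^n\le(28\sqrt m)^n.$$
Theorem 1 and (1) also give $\Lambda^{\rm New}_{m,n}\le(245\,m/n)^n$. The claim follows from
$$\min\{\sqrt m,\ m/n\}\le\frac{\sqrt2\,m}{\sqrt{m+n^2}}.\qquad∎$$

## 6 Optimal Nested Nodes

To beat Newton nodes, we split the variables into about $n$ blocks, use Hadamard coordinates in each block, and combine the blocks by Lemma 3. This requires nested sequences in the blocks whose Lebesgue constants are bounded independently of the block size. The principal lattices of a fixed simplex have such a bound, but they are not nested. We first show how to restore nestedness by using one additional variable.

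Let $K(i)$ be the least number in $\{1,2,4,\dots\}$ that is at least $i$. Thus $K(0)=1$, and $i\le K(i)\le2i$ for $i\ge1$.

### 6.1 Stacking on Hyperplanes

Building unisolvent sets one hyperplane at a time is classical [8, 16], and it is the recursion step of [10, Sect. 5]. In general, each step can multiply the Lebesgue constant by a large factor. The next lemma arranges that the large factors occur only once in each dyadic range of degrees.

**Lemma 5.** *Let $d\ge0$ and $B\ge1$. For $i\in\mathbb N$, let $Y_i\subseteq\mathbb R^d$ be unisolvent of degree $i$. Assume for all $i<k$ that*

*a) $Y_i\subseteq Y_k$ if $K(i)=K(k)$;*

*b) $\lambda_{Y_k}\le B^k$ on $Y_i$.*

*Let $M_0\le M_1\le\cdots$ be powers of two, and put $t_i=M_i(2+\sigma_i)/3$. Then*
$$X_j=\bigcup_{i=0}^j\{t_i\}\times Y_i$$
*is a nested sequence in $\mathbb R^{d+1}$. For $(t,y)\in\mathbb R\times\mathbb R^d$ and $T\ge\max\{|t|,M_j\}$,*
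$$\lambda_{X_j}(t,y)\le(792B^4)^j\max_{0\le i\le j}\Big(\lambda_{Y_i}(y)\prod_{l=i+1}^j\frac T{M_l}\Big).\tag{6}$$

*Proof.* Let $i<l$. If $M_i=M_l$, then $|t_i-t_l|=M_l|\sigma_i-\sigma_l|/3$. Otherwise $t_l-t_i\ge2M_l/3-M_l/2=M_l/6$. In both cases, $|t_i-t_l|\ge M_l|\sigma_i-\sigma_l|/6$. By Lemma 1, the products $\pi_{i,k}=\prod_{l=i+1}^k(t_i-t_l)$ satisfy
$$|\pi_{i,k}|\ge\prod_{l=i+1}^k\frac{M_l}{132},\qquad i\le k.\tag{7}$$

The case $j=0$ is trivial, so fix $j\ge1$. Dividing successively by $t-t_j,\ t-t_{j-1},\dots$ shows that every $Q\in\Pi_{d+1,j}$ has a unique representation
$$Q(t,y)=\sum_{i=0}^jG_i(y)\prod_{l=i+1}^j(t-t_l),\qquad G_i\in\Pi_{d,i}.\tag{8}$$
Given $f:X_j\to\mathbb R$, write $f_i=f(t_i,\cdot)$ and $S_i=S_{Y_i}$. The condition $Q=f$ on $\{t_i\}\times Y_i$ is equivalent to
$$G_i=S_i\Big(\frac{f_i}{\pi_{i,j}}-\sum_{k=i+1}^j\frac{G_k}{\pi_{i,k}}\Big).$$
These equations determine $G_j,\dots,G_0$ in turn, so $X_j$ is unisolvent. Expanding the recursion gives
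$$G_i=\sum_{r\ge0}\ \sum_{i=i_0<\dots<i_r\le j}\frac{(-1)^r\,S_{i_0}S_{i_1}\cdots S_{i_r}f_{i_r}}{\pi_{i_0,i_1}\cdots\pi_{i_{r-1},i_r}\,\pi_{i_r,j}}.\tag{9}$$

Assume $|f|\le1$. For each chain in (9),
$$|S_{i_0}\cdots S_{i_r}f_{i_r}(y)|\le\lambda_{Y_i}(y)\prod_{s=1}^r\ \max_{Y_{i_{s-1}}}\lambda_{Y_{i_s}}.$$
If $K(i_{s-1})=K(i_s)$, the $s$-th factor equals $1$ by a). Otherwise it is at most $B^{K(i_s)}$ by b). The numbers $K(i_s)$ arising in this second case are distinct powers of two, none larger than $K(j)$. Their sum is less than $2K(j)\le4j$. So the product is at most $B^{4j}$.

By (7), each denominator in (9) has modulus at least $\prod_{l=i+1}^j(M_l/132)$. In (8) we have $|t-t_l|\le2T$. Finally, there are $2^{j+1}-1\le3^j$ chains in total. Since $3\cdot2\cdot132=792$, this proves (6). ∎

### 6.2 A Dimension-Free Nested Sequence

**Proposition 2.** *There is an absolute constant $C_1\ge1$ with the following property. For all $d\ge1$ and $q\in[0,1]$, there is a nested sequence $(X_j)_j$ in $\mathbb R^d$ such that*
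$$\|z\|_1\le4(j+1)^q\qquad(z\in X_j,\ j\ge0),\tag{10}$$
$$\lambda_{X_j}(z)\le C_1^j\Big(1+\frac{\|z\|_1}{j^q}\Big)^j\qquad(z\in\mathbb R^d,\ j\ge1).\tag{11}$$

*Proof.* Let $M_i$ be the largest power of two not exceeding $K(i)^q$. Then $M_0=1$, and $i^q/2\le M_i\le2i^q$ for $i\ge1$. For the cube, $q=0$ and all $M_i$ equal $1$. Put
$$Y_i=\Big\{\frac{M_i}{K(i)}\,\beta:\ \beta\in\mathbb N^{d-1},\ |\beta|\le i\Big\}.$$
The spacing depends only on $K(i)$, so condition a) of Lemma 5 holds. Lemma 2 gives
$$\lambda_{Y_i}(y)\le\big(2e(1+2\|y\|_1/M_i)\big)^i,\tag{12}$$
which is also true for $i=0$. For $i<k$ we have $\|y\|_1\le M_i\le M_k$ on $Y_i$. Hence condition b) holds with $B=6e$.

Let $(X_j)_j$ be the sequence from Lemma 5. Its nodes $z\in X_j$ satisfy $\|z\|_1\le2M_j$, which gives (10). For $j\ge1$ and arbitrary $z=(t,y)$, take $T=M_j+\|z\|_1$. By (12) and the monotonicity of $(M_l)_l$, for $i\le j$,
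$$\lambda_{Y_i}(y)\le\Big(\frac{4eT}{M_i}\Big)^i\le(4e)^i\prod_{l=1}^i\frac T{M_l}.$$
Moreover, $\prod_{l=1}^jM_l\ge2^{-j}(j!)^q\ge(j^q/(2e))^j$. So the maximum in (6) is at most
$$\Big(\frac{8e^2T}{j^q}\Big)^j\le(16e^2)^j\Big(1+\frac{\|z\|_1}{j^q}\Big)^j.$$
This proves (11). ∎

### 6.3 Combining the Blocks

For $z=(z_1,\dots,z_b)\in\mathbb R^{d_1}\times\dots\times\mathbb R^{d_b}$, define the mixed norm
$$\|z\|_{p,1}=\big\|(\|z_1\|_1,\dots,\|z_b\|_1)\big\|_p.$$

**Lemma 6.** *Apply Lemma 3 to the sequences of Proposition 2 with $q=1/p$. The resulting sets $Z_k$ satisfy $\|z\|_{p,1}\le4(b+k)^q$ for $z\in Z_k$. For $k\ge1$ and all $z$,*
$$\lambda_{Z_k}(z)\le\binom{b+k}{k}(3C_1)^k\Big(1+\frac{\|z\|_{p,1}}{k^q}\Big)^k.$$

*Proof.* The first claim follows from (10) and $\sum_\nu(\alpha_\nu+1)\le b+k$.

Put $\rho_\nu=\|z_\nu\|_1$. We have $j^q\le2(j-1)^q$ for $j\ge2$, and $\lambda_0^\nu=1$. So (11) gives
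$$\lambda^\nu_j(z_\nu)+\lambda_{j-1}^\nu(z_\nu)\le(3C_1)^j(1+\rho_\nu/j^q)^j,\qquad j\ge1.$$
Let $|\alpha|\le k$. We apply the weighted arithmetic–geometric mean inequality, with an additional factor $1$ of weight $k-|\alpha|$, and then Hölder's inequality:
$$\prod_{\alpha_\nu\ge1}\Big(1+\frac{\rho_\nu}{\alpha_\nu^q}\Big)^{\alpha_\nu}\le\Big(1+\frac1k\sum_{\alpha_\nu\ge1}\alpha_\nu^{1-q}\rho_\nu\Big)^k\le\Big(1+\frac{\|\rho\|_p}{k^q}\Big)^k.$$
The sum in (2) has $\binom{b+k}k$ terms, and the claim follows. ∎

The best number of blocks depends on the degree. A second application of Lemma 5 joins the different choices into one nested sequence.

*Proof of Theorem 3 i).* **Step 1: a decreasing family of norms.** For $K\in\{1,2,4,\dots\}$, let $D_K$ be the least number in $\{1,2,4,\dots\}$ that is at least $(m-1)/K$. Split the coordinates of $\mathbb R^{m-1}$ into consecutive blocks of length $D_K$, the last one possibly shorter. There are $b\le K$ blocks, of lengths $d_1,\dots,d_b$. Put
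$$A_K=\operatorname{diag}(V_{d_1},\dots,V_{d_b}),\qquad|x|_K=\|A_K^{-1}x\|_{p,1}.$$
Lemma 4 i) gives
$$\|x\|_p\le|x|_K\le4D_K^\kappa\|x\|_p.\tag{13}$$

If $D_K=1$, passing from $K$ to $2K$ changes nothing. Otherwise $D_{2K}=D_K/2$. Each block longer than $D_{2K}$ is then cut after its first $D_{2K}$ coordinates, and any other block is unchanged. Lemma 4 ii) therefore gives
$$|x|_{2K}\le|x|_K.\tag{14}$$

**Step 2: nodes in $m-1$ variables.** For $k\in\mathbb N$, let $K=K(k)$. Take $Z_k$ from Lemma 6 for the blocks belonging to $K$, and set
$$W_k=\frac1{8K^q}A_KZ_k.$$
This set is unisolvent of degree $k$. Since $b+k\le2K$, Lemma 6 shows that
$$|x|_{K(k)}\le1\qquad\text{for }x\in W_k.\tag{15}$$
For $k\ge1$ we have $b\le K\le2k$, and thus $\binom{b+k}k\le8^k$. With $C_2=384C_1$, Lemma 6 also gives
$$\lambda_{W_k}(x)\le C_2^k\big(1+|x|_{K(k)}\big)^k\qquad\text{for }x\in\mathbb R^{m-1}.\tag{16}$$

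**Step 3: stacking.** The sets $W_k$ satisfy condition a) of Lemma 5, because the blocks and the scaling depend only on $K(k)$. If $i<k$ and $x\in W_i$, then $|x|_{K(k)}\le|x|_{K(i)}\le1$ by (14) and (15). So (16) gives condition b) with $B=2C_2$. We take all $M_i=1$ and define
$$P_n=\frac12\bigcup_{k=0}^n\Big\{\frac{2+\sigma_k}3\Big\}\times W_k.$$
This is a nested sequence. It lies in $B_p^m$ by (13) and (15).

To bound $\Lambda(P_n,B_p^m)$, we use (6) with $T=2$ at points $(t,x)\in2B_p^m$. For $1\le k\le n$,
$$D_{K(k)}\le2(1+m/k),\qquad(1+m/k)^k\le N(m,k)\le N(m,n).$$
By (13), $1+|x|_{K(k)}\le13(1+m/k)^\kappa$. Hence (16) gives
$$\lambda_{W_k}(x)\le(13C_2)^kN(m,n)^\kappa,$$
which is also true for $k=0$. Since $2^{n-k}(13C_2)^k\le(13C_2)^n$, we conclude that
$$\Lambda(P_n,B_p^m)\le\big(792\,(2C_2)^4\cdot13C_2\big)^n\,N(m,n)^\kappa.\qquad∎$$

### 6.4 The Lower Bound

We use the standard trace argument for projection constants. The Khinchin inequality with Szarek's constant [17] states that $\mathbb E|\sum_ic_i\varepsilon_i|\ge2^{-1/2}\|c\|_2$ for independent uniform signs $\varepsilon_i$. By induction and Minkowski's inequality, $n$ independent families of signs satisfy
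$$\mathbb E\Big|\sum c_{i_1,\dots,i_n}\varepsilon^1_{i_1}\cdots\varepsilon^n_{i_n}\Big|\ge2^{-n/2}\|c\|_2.\tag{17}$$

*Proof of Theorem 3 ii).* If $n>m$, then $N^\kappa\le2^n$ and the claim is trivial. So let $n\le m$, put $d=\lfloor m/n\rfloor$, and let $S$ be the projection.

Apply the Riesz representation theorem to the coefficients of $Sf$. It yields a finite positive measure $\mu$ on $B_p^m$ and a kernel $L(x,z)=\sum_{|\gamma|\le n}g_\gamma(z)x^\gamma$ such that
$$Sf(x)=\int L(x,z)f(z)\,d\mu(z),\qquad\int|L(x,z)|\,d\mu(z)\le\|S\|\quad(x\in B_p^m).$$

Choose disjoint sets $J_1,\dots,J_n$ of $d$ coordinates each. Let $\Gamma$ index the $d^n$ monomials that are products of one variable from each $J_s$, and put $g(z)=(g_\gamma(z))_{\gamma\in\Gamma}$. Since $S$ reproduces monomials, $\int g_\gamma(z)z^\gamma d\mu=1$. The Cauchy–Schwarz inequality gives
$$d^n\le\int\|g(z)\|_2\prod_{s=1}^n\|z_{J_s}\|_2\,d\mu\le\big(d^{\max\{0,\,1/2-q\}}n^{-q}\big)^n\int\|g(z)\|_2\,d\mu.\tag{18}$$
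The second step uses Hölder's inequality and $\prod_s\|z_{J_s}\|_p\le n^{-nq}$ on $B_p^m$.

Let $\xi\in B_p^m$ have independent entries $\pm(nd)^{-q}$ on $\bigcup_sJ_s$, with uniform signs, and zero entries elsewhere. For $\eta\in\{\pm1\}^n$, let $\eta\xi$ be obtained by multiplying the entries in $J_s$ by $\eta_s$. A monomial of degree at most $n$ has odd degree in every $J_s$ exactly when it belongs to $\Gamma$. Thus
$$\sum_{\gamma\in\Gamma}g_\gamma(z)\xi^\gamma=2^{-n}\sum_\eta\eta_1\cdots\eta_n\,L(\eta\xi,z).$$
Each $\eta\xi$ has the same distribution as $\xi$. So (17) gives
$$\mathbb E|L(\xi,z)|\ge2^{-n/2}(nd)^{-nq}\|g(z)\|_2.$$
Integrating in $z$ and using (18), we obtain $d^n\le(\sqrt2\,d^{1-\kappa})^n\|S\|$. Finally, $N\le(e(m+n)/n)^n\le(3ed)^n$. Therefore
$$\|S\|\ge2^{-n/2}d^{\kappa n}\ge(6e)^{-n/2}N^\kappa\ge5^{-n}N^\kappa.\qquad∎$$

## 7 Numerical Values

The effect of $\tau$ is already visible at the problem sizes of [10]. Suppose that a Hadamard matrix $H$ of order $m+1$ exists, and normalize its columns to the form $(1,v_l)$, $0\le l\le m$. The points
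$$\frac1n\sum_{l=0}^m\beta_lv_l,\qquad\beta\in\mathbb N^{m+1},\ |\beta|=n,$$
are Newton nodes $P\subseteq\Omega$. The barycentric coordinates $H^{-1}(1,x)$ of $x\in\Omega$ have $\ell_2$-norm at most $1$, and hence $\ell_1$-norm at most $\sqrt{m+1}$. The first bound of Lemma 2 gives
$$\Lambda(P,\Omega)\le\binom{n\sqrt{m+1}+n-1}{n}.\tag{19}$$

The table evaluates the proved bounds (3) and (19) for $n=3$.

| $m$ | $N(m,3)$ | Lower bound (3) for all canonical nodes | Upper bound (19) for the transformed nodes |
|---:|---:|---:|---:|
| 15 | 816 | 3,249 | 364 |
| 35 | 8,436 | 50,049 | 1,140 |
| 63 | 45,760 | 310,001 | 2,600 |
| 99 | 171,700 | 1,235,585 | 4,960 |

For $m=99$, the affine map reduces the Lebesgue constant by a factor of at least $249$ compared with every canonical choice.

## 8 Potential Applications

**A1) Perturbed data.** Data errors of size $\varepsilon$ change the interpolant by at most $\Lambda(P,\Omega)\varepsilon$, and this bound is attained. For fixed degree, the nodes of Section 5.2 reduce the amplification from order $m^n$ to order $m^{n/2}$. They are Newton nodes, so the divided difference scheme of [10] applies after a change of variables.

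**A2) Relative approximation error.** Question 1 iii) of [10] asks for the worst ratio between the interpolation error and the best approximation error on $C^0(\Omega)$. This ratio lies between $\Lambda(P,\Omega)-1$ and $\Lambda(P,\Omega)+1$. For $1\le n=o(m)$, its infimum over all unisolvent nodes is therefore $N^{1/2+o(1)}$.

**A3) Geometry of polynomial spaces.** Equip $\Pi_{m,n}$ with the supremum norm on $B_p^m$, $m\ge2$. Evaluation on $P_n$ shows that its Banach–Mazur distance to $\ell_\infty^N$ is at most $C^nN^\kappa$. Conversely, by the Hahn–Banach theorem, an isomorphism onto $\ell^N_\infty$ yields a projection whose norm is at most its distortion. So the distance is at least $5^{-n}N^\kappa$.

## 9 Discussion and Conclusions

For $n=o(m)$, we have determined the growth exponent of the optimal Lebesgue constant on the cube for canonical Newton nodes, for all Newton nodes, and for arbitrary nodes. On every $\ell_p$-ball, interpolation at exactly $N$ nested nodes matches the best linear projection up to a factor $C^n$. On the cube, for $n\le m$, restricting to Newton nodes costs a factor $\min\{n,m/n\}^{n/2}$, again up to $C^n$. This follows by dividing the bounds of Theorems 2 and 3.

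Principal lattices, Hadamard simplices, intertwining and the hyperplane recursion are all classical. The new ingredients are the estimate of Lemma 5, its use with the norms $|\cdot|_K$, and the row constraint behind Theorem 2.

Three questions remain open.

1. Our proof gives a very large constant $C$ in Theorem 3, so that theorem is an asymptotic statement. We do not know whether $C^n$ can be replaced by $e^{o(n)}$.
2. When $n$ is comparable to $m$ or larger, the factors $C^n$ dominate. Our bounds do not determine the exponent of $N$ in that range.
3. The sets $P_n$ use both the hyperplane recursion and intertwining. We do not know whether the recursion of [10] alone, with freely chosen hyperplanes, can reach $C^n\sqrt N$ on the cube for all $n\le m$.
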